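\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,microtype,booktabs}
\usepackage[colorlinks=true]{hyperref}

\title{\bfseries\Large Deterministic Streaming Coresets via Deferred Trimming:\\ When Merge-and-Reduce Can Be Beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
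\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that every reweighting of a dataset has a $(1\pm\eta)$-coreset of size $m(\eta)$. Merge-and-reduce, the standard deterministic streaming method, then keeps about $\log n\cdot m(\eps/\log n)$ points. We determine when a general-purpose deterministic algorithm can do better. The answer depends on its auxiliary memory. (i) For $m(\eta)=D/\eta^2$, \emph{every} such algorithm with at most $2^{c\,m(\eps)}$ auxiliary bits must keep $\Omega\big(D\eps^{-2}(\log n/\log\log n)^3\big)$ points. This matches merge-and-reduce up to powers of $\log\log n$, with no restriction on running time or on how the stored points are inspected. (ii) With a larger exponential amount of auxiliary memory, the barrier disappears for \emph{every} nonnegative loss. Our \emph{Deferred Trimming} algorithm is deterministic and fully mergeable, and keeps $O(m(\eps/\log(n/\eps)))$ points whenever $m$ is a power law. This extends the item count of the Greenwald--Khanna quantile summary to all of empirical risk minimization, and is optimal in general. We conclude with open problems.
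\end{abstract}

\section{Introduction}

A coreset replaces the data in empirical risk minimization (ERM) by a small weighted subset that has nearly the same risk for every hypothesis. Alpay and Alpay \cite{AA25} argue for constructions with no probability of failure, and obtain one by trimming points whose collective loss is negligible. Their Problem~2 asks for deterministic \emph{streaming} constructions whose reduction steps keep track of the original data, so that errors do not compound as they do in merge-and-reduce.

Merge-and-reduce \cite{BS80,HM04} pays for streaming twice. Each summary must have accuracy $\eps/\log n$, and $\log n$ summaries are held at once. If offline coresets have size $D/\eta^2$, it therefore keeps $O(D\eps^{-2}\log^3 n)$ points; see \cite[Thm.~12]{KL19}. To our knowledge this is the best published general deterministic bound. For quantiles, Greenwald and Khanna \cite{GK01} removed the second cost, and Cormode and Vesel\'y \cite{CV20} proved that the first is unavoidable. It is natural to ask whether the Greenwald--Khanna improvement holds for all coresets.

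We show that it does, but only at an exponential price in bookkeeping. An algorithm that maintains a large table of \emph{postponed} reweightings, each valid for the original data, removes the second cost for every nonnegative loss. Without exponential auxiliary memory, no deterministic algorithm of the same generality improves on merge-and-reduce by more than powers of $\log\log n$.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt]
\item \textbf{A universal deterministic summary.} Deferred Trimming (Alg.~\ref{alg:dt}) maintains a relative-error coreset under arbitrary insertions and merges. It keeps only as many points as one offline coreset of accuracy about $\eps/\log n$ (Thm.~\ref{thm:upper}).
\item \textbf{Optimality of merge-and-reduce.} We prove an unconditional overhead of $(\log n/\log\log n)^3$ for all deterministic algorithms with up to $2^{c\,m(\eps)}$ auxiliary bits (Thm.~\ref{thm:lower}). In particular, the table in (i) cannot be replaced by a data structure of polynomial size.
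\item \textbf{Standard models.} We instantiate the upper bound for kernel ridge regression, logistic regression, SVM, spectral approximation and range counting (Sec.~\ref{sec:models}).
\end{enumerate}

\section{Preliminaries: Coresets and Streams}

Let $\cD=(z_1,\dots,z_n)$ be a dataset, $\cF$ a hypothesis class and $\ell(f;z)\ge0$ a loss. For $a\in\R_{\ge0}^n$ put $L_a(f)=\sum_i a_i\ell(f;z_i)$. The empirical risk is $L=L_{\one}$. We write $\log$ for $\log_2$.

\begin{definition}[Coreset complexity]\label{def:m}
A \emph{$(1\pm\eta)$-coreset} for $a$ is a vector $a'\ge0$, supported within the support of $a$, such that $|L_{a'}(f)-L_a(f)|\le\eta L_a(f)$ for all $f\in\cF$. Its size is its number of nonzero entries. A coreset for $\cD$ is one for $a=\one$. The dataset has \emph{coreset complexity} $m:(0,1)\to\{1,2,\dots\}$ if every $a\ge0$ has a $(1\pm\eta)$-coreset of size at most $m(\eta)$, for every $\eta$.
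\end{definition}

\begin{definition}[Streaming algorithm]\label{def:alg}
An \emph{$(M,s)$-algorithm} has a state $q\in\{0,1\}^s$ and stores fewer than $M$ input points, with their indices. At step $t$ its \emph{view} $V_t$ consists of the stored indices and $t$. Its \emph{move} consists of a new state and a subset of $V_t$ to keep. The move is an arbitrary function of $t$, $q$, $V_t$ and $(z_i)_{i\in V_t}$. At the end it outputs weights on the stored points.
\end{definition}

This is the deterministic case of the model in \cite[Def.~9]{KL19}, with the auxiliary memory as a separate parameter. The algorithm knows $n$, $\eps$ and $m$, and it must be correct on the streams of coreset complexity $m$. Merge-and-reduce works under exactly this promise. A summary is \emph{fully mergeable} \cite{ACH13} if its guarantees survive any tree of merges of disjoint datasets.

\section{Deferred Trimming}\label{sec:upper}

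Fix $\eps\in(0,1)$ and an upper bound $n$ on the number of points. Define the absolute constants $c=e^{-13}/4$, $\kappa=c/40$ and $\theta=1+\kappa^2$, and put
\begin{equation}\label{eq:M}
P=1+\big\lceil\log_\theta(3n/\sqrt\eps)\big\rceil,\qquad
\eta=\frac{\eps}{10(P+1)},\qquad
M=\sum_{k\ge0:\ 2^k\eta<1}(k+1)\,m(2^k\eta).
\end{equation}
Then $\eta=\Theta(\eps/\log(2n/\eps))$. Also $\eta\le c$, because $P\ge\kappa^{-2}$.

Each point $j$ of the stored set $S$ goes through \emph{phases}. It has a base weight $u_j$, a count $p_j$ of completed phases and a countdown $t_j$ to the end of its current phase. From the first two we derive
\[
\lambda_j=\theta^{p_j}\sqrt{2u_j/\eps},\qquad T_j=\lceil\lambda_j\rceil,\qquad a_j=\frac{u_j}{2T_j}.
\]
The current phase lasts $T_j$ steps. It has a sign $g_j\in\{\pm1\}$, whose value is \emph{not chosen until the phase ends}. A table $\Delta_j(g)$ records the pending relative change of $u_j$ for every $g\in\{\pm1\}^S$. The choices are guided by the potential
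\begin{equation}\label{eq:Phi}
\Phi=\E_g\sum_{j\in S}\Big[\lambda_j\big(1+\tfrac12\Delta_j(g)\big)+18\kappa^2(T_j-t_j)-\kappa T_j\,g_j\Delta_j(g)\Big],
\end{equation}
where the unchosen signs are independent and uniform. We order $S$ by increasing $t_j$, breaking ties by fixed identifiers.

\begin{algorithm}[t]
\caption{Deferred Trimming}\label{alg:dt}
\begin{algorithmic}[1]
\Require A summary and a new point, or two summaries of disjoint datasets.
\Ensure A summary of the union, with $|S|<M$.
\State \textbf{Combine:} Take the union of the records. A new point has $u_j=1$, $p_j=0$, $t_j=T_j$, $\Delta_j\equiv0$.
\While{$|S|\ge M$}
  \State \textbf{Step:} Take the map $y$ of Lemma~\ref{lem:flow} for the ordered set $S$ and the vectors $(a_j)$, $(p_ja_j)$.
  \State For all $j\in S$, set $\Delta_j(\cdot)\gets\Delta_j(\cdot)+y_j(\cdot)/(2T_j)$ and $t_j\gets t_j-1$.
  \While{$S\neq\emptyset$ and the first point $j$ of $S$ has $t_j=0$}
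    \State \textbf{Commit:} Give $g_j$ the value that minimizes $\Phi$, and substitute it in all tables.
    \State Set $u_j\gets u_j(1+\Delta_j)$ and $p_j\gets p_j+1$.
    \State \textbf{Trim:} If $u_j<\eps/2$, discard $j$. Otherwise take a fresh sign $g_j$, $t_j\gets T_j$, $\Delta_j\equiv0$.
  \EndWhile
\EndWhile
\State \textbf{Coreset:} Give each $j\in S$ the weight $u_j\big(1+\Delta_j(1,\dots,1)\big)$.
\end{algorithmic}
\end{algorithm}

The first lemma supplies perturbations of all the weights at once. They have small error, and each coordinate depends only on signs that are chosen no later than its own.

\begin{lemma}[Triangular perturbations]\label{lem:flow}
Take any $N\ge M$ points of a dataset of coreset complexity $m$, numbered $1,\dots,N$, and any $a,\tilde a\in\R^N_{\ge0}$. There is a map $y:\{\pm1\}^N\to([-1,1]\cap\eta\mathbb Z)^N$ such that:
\begin{enumerate}[label=(\alph*), topsep=2pt, itemsep=0pt]
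\item $y_j(g)$ depends only on $g_1,\dots,g_j$;
\item $\big|\sum_ja_jy_j(g)\ell(f;z_j)\big|\le5\eta L_a(f)$ for all $g$ and $f$, and likewise for $\tilde a$;
\item $\E_g\,y(g)=0$ and $\E_g\sum_jg_jy_j(g)\ge cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\norm x_a$ be the least $\gamma\ge0$ with $|\sum_ja_jx_j\ell(f;z_j)|\le\gamma L_a(f)$ for all $f$. This is a seminorm, and $\norm x_a\le\norm x_\infty$.

\emph{Covering the cube.} Put $\eta_k=2^k\eta$ and $m_k=m(\eta_k)\le N$. Let $C_k$ be the least number of sets of $\norm\cdot_a$-diameter at most $4\eta_k$ that cover $[0,1]^N$. Then $C_k=1$ once $\eta_k\ge1/4$.

For smaller $k$, consider a subset of the cube of diameter at most $8\eta_k$. For each $x$ in it, a coreset for $(a_jx_j)_j$ gives an $m_k$-sparse $x'$ with $\norm{x-x'}_a\le\eta_k$. Group the $x$ according to an $m_k$-set containing the support of $x'$. Within a group, the $x'$ form a set of diameter at most $10\eta_k$ in a space of dimension $m_k$. The usual volume comparison gives this set an $\eta_k$-net of size at most $21^{m_k}$. Every $x$ in the group is within $2\eta_k$ of the net. Hence
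\[
C_k\le C_{k+1}\binom N{m_k}21^{m_k}.
\]
Since $\binom N{m_k}\le(1+2^{-k})^N2^{km_k}$, we obtain $\ln C_0\le2N+4M\le6N$.

Do the same for $\tilde a$, take closures, and intersect the two covers. Some cell has volume at least $e^{-12N}$. A translate of that cell lies in the symmetric convex body
\[
K=\{x\in[-1,1]^N:\ \norm x_a\le4\eta,\ \norm x_{\tilde a}\le4\eta\},
\]
so $\vol K\ge e^{-12N}$.

\emph{Making the map triangular.} Let $X$ be uniform on $K$. Let $U_j$ be the conditional distribution function of $X_j$ given $X_{<j}$, evaluated at $X_j$. The $U_j$ are independent and uniform on $[0,1]$, and $X_j$ is almost surely a function of $U_1,\dots,U_j$. Put $g_j=\operatorname{sign}(U_j-\frac12)$ and $y^0(g)=\E[X\mid g]$. Then $y^0(g)\in K$ by convexity, and $y^0$ satisfies (a) by independence.

Let $\mu_j$ be the conditional median of $X_j$ given $X_{<j}$, and let $\beta_j=\E|X_j-\mu_j|$. As $g_j$ is independent of $X_{<j}$, we have $\E g_jy^0_j=\E g_j(X_j-\mu_j)=\beta_j$. A real random variable with mean absolute value $\beta$ has differential entropy at most $\ln(2e\beta)$. The chain rule for entropy therefore gives $\ln\vol K\le\sum_j\ln(2e\beta_j)$. By the AM--GM inequality, $\sum_j\beta_j\ge Ne^{-13}/2=2cN$.

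Finally, round each coordinate of $\frac12(y^0(g)-y^0(-g))\in K$ toward zero to a multiple of $\eta$. The result $y$ is odd in $g$ and satisfies (a). Rounding changes each seminorm by at most $\eta$, and the correlation by at most $\eta N\le cN$.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Alg.~\ref{alg:dt} is well defined and terminates, and $p_j\le P$ holds at all times.
\end{lemma}

\begin{proof}
The table $\Delta_j$ depends only on the signs of $j$ and of earlier points in the order. Indeed, a step adds a function of this form and preserves the order. A merge preserves the order within each summary, and a fresh sign occurs in no table. So $\Delta_j$ is a constant once $j$ commits. Moreover $|\Delta_j|\le1/2$. Since $u_j\ge\eps/2$ during every phase, we also have $1\le\theta^{p_j}\le\lambda_j\le T_j\le2\lambda_j$. Thus the $j$th summand of \eqref{eq:Phi} is at least $\lambda_j/2$.

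By Lemma~\ref{lem:flow}(c), a step on $N$ points changes $\Phi$ by at most $18\kappa^2N-\kappa cN/2=-2\kappa^2N$. Choosing $g_j$ does not increase $\Phi$. At that moment $t_j=0$, so the $j$th summand is at least
\[
\lambda_j\Big(1+\frac{\Delta_j}2+18\kappa^2-2\kappa|\Delta_j|\Big)
\ge\lambda_j\Big(1+\frac{\Delta_j}2-\frac{\Delta_j^2}{16}+2\kappa^2\Big)
\ge\lambda_j\,\theta\sqrt{1+\Delta_j}.
\]
Here we used $2\kappa|x|\le x^2/16+16\kappa^2$, and $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/2$. The right side is the new value of $\lambda_j$, which is the summand at the start of the next phase. So neither restarting nor trimming increases $\Phi$.

An insertion adds $\sqrt{2/\eps}$ to $\Phi$, and potentials add under merges. Hence $0\le\Phi\le n\sqrt{2/\eps}$, and there are $O(n/\sqrt\eps)$ steps in total. During every phase $\theta^{p_j}\le\lambda_j\le2\Phi\le3n/\sqrt\eps$. Thus $p_j\le P-1$ during a phase, and $p_j\le P$ after it.
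\end{proof}

\begin{theorem}[Deferred Trimming guarantee]\label{thm:upper}
For every nonnegative loss and every dataset of at most $n$ points with coreset complexity $m$, Alg.~\ref{alg:dt} deterministically maintains a $(1\pm\eps)$-coreset under any sequence of insertions and merges. A summary consists of fewer than $M$ points and $O(M2^M\log^2(2n/\eps))$ bits, with $M$ as in \eqref{eq:M}. If $m(\eta)=\lceil D\eta^{-\alpha}\rceil$ with $D\ge1$ and $\alpha>0$, then
\[
M=O_\alpha\Big(D\,\eps^{-\alpha}\log^\alpha(2n/\eps)\Big).
\]
\end{theorem}

\begin{proof}
Consider all operations that contributed to the current summary, and let $L$ be the risk of the points it summarizes. Set the unchosen signs to $+1$. Every sign ever created now has a value, so every past step has a definite vector $y$. Define $w_j=u_j(1+\Delta_j)$ using these values. It starts at $1$, changes by $a_jy_j$ in a step, and is continued unchanged into the next phase. For a trimmed point, let $w_j$ keep its last value, which is less than $\eps/2$.

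Fix $f$ and write $\ell_j=\ell(f;z_j)$. With the first two sums running over stored and trimmed points, put
\[
W=\sum_jw_j\ell_j,\qquad Y=\sum_jp_jw_j\ell_j,\qquad A=\sum_{\text{steps}}\ \sum_{j\in S}a_j\ell_j .
\]
Lemma~\ref{lem:flow}(b) for $(a_j)$ gives
\begin{equation}\label{eq:W}
|W-L(f)|\le5\eta A.
\end{equation}
It remains to bound $A$. The quantity $Y$ starts at zero. By Lemma~\ref{lem:flow}(b) for $(p_ja_j)$, all steps together decrease it by at most $5\eta PA$. A commit of $j$ increases it by $w_j\ell_j$. Let $H$ be the sum of these increases. Then
\[
H\le Y+5\eta PA\le PW+5\eta PA\le PL(f)+10\eta PA .
\]
A phase contributes at most $u_j\ell_j/2$ to $A$. Its base weight $u_j$ is either $1$ or the value of $w_j$ at the preceding commit. Therefore
\[
2A\le L(f)+H\le(P+1)L(f)+10\eta PA.
\]
As $10\eta P\le1$, we get $A\le(P+1)L(f)$. Now \eqref{eq:W} gives $|W-L(f)|\le\eps L(f)/2$. The trimmed points contribute at most $\eps L(f)/2$ to $W$, which proves the coreset guarantee.

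Each table entry is $\eta/(2T_j)$ times an integer of absolute value at most $T_j/\eta$. Each $u_j$ is determined by at most $P$ such integers. This gives the bit count. The last assertion follows from $\sum_k(k+1)2^{-\alpha k}<\infty$.
\end{proof}

\begin{remark}[Optimality and running time]
The algorithm can take the lexicographically first valid map $y$. It then uses only the set of loss vectors that $\cF$ induces on the stored points. For quantiles it is thus comparison-based, and it keeps $O(\eps^{-1}\log n)$ items when $n\ge\eps^{-2}$. Every deterministic comparison-based summary keeps $\Omega(\eps^{-1}\log(\eps n))$ items, whatever its auxiliary memory \cite{CV20}. So the number of points in Thm.~\ref{thm:upper} cannot be improved in general. We make no claim of efficient running time.
\end{remark}

\section{Optimality of Merge-and-Reduce}\label{sec:lower}

We now show that exponential auxiliary memory is necessary. In this section $\cF=[Q]$, a point is a vector $z\in[1,2]^Q$, and $\ell(f;z)=z(f)$. Definition~\ref{def:m} is unchanged if we pass to convex combinations of hypotheses. So this is also linear ERM over the simplex.

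\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $0<\eps\le1/128$ and $\log^6n\le D/\eps^2\le\sqrt n$. Then for some $Q$, every $(M,s)$-algorithm that outputs a $(1\pm\eps)$-coreset on all streams of $n$ points with coreset complexity $\lceil D/\eta^2\rceil$ satisfies
\[
s>2^{c_0D/\eps^2}\qquad\text{or}\qquad M\ge c_0\,\frac D{\eps^2}\Big(\frac{\log n}{\log\log n}\Big)^3 .
\]
\end{theorem}

The idea is as follows. We divide time into a tree of intervals. At each node we would like to raise the loss of one hypothesis on the points that the algorithm will discard. We do not know those points in advance, and offering every combination of guesses along a root-to-leaf path would make the offline coresets too large. So each node refines only a small \emph{focus set} of its parent's guesses. An algorithm with little auxiliary memory cannot remember the focus sets. After it has made its choices, we can rewrite its past so that the correct guess was almost always in focus.

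\paragraph{Parameters.} The notation of Sec.~\ref{sec:upper} is not used here. Put
\begin{gather*}
\Lambda=\lceil\log n\rceil,\qquad d=\lfloor2^{-18}D/\eps^2\rfloor,\qquad b=\lceil d/\Lambda\rceil,\qquad N_j=2^{d+3b(j+1)}\quad(j\ge-1),\\
r=\Lambda^3,\qquad B_1=2\Lambda^4,\qquad B_2=4\Lambda^5,\qquad B=B_1B_2,\\
h=\Big\lfloor\frac{\log n}{4\log B}\Big\rfloor,\qquad k=h^2d,\qquad\delta=\frac{128\eps}h .
\end{gather*}
Then $h=\Theta(\log n/\log\log n)$, and for large $n_0$,
\begin{equation}\label{eq:par}
h+1\le\Lambda/6,\qquad B_1\le b\le2d/\Lambda,\qquad N_h\le2^{2d},\qquad 4k\le\lfloor n/B^h\rfloor .
\end{equation}
It suffices to defeat every $(M,s)$-algorithm with
\begin{equation}\label{eq:assume}
s=2^d\qquad\text{and}\qquad M\le hk/8=h^3d/8 .
\end{equation}
We may assume that moves are defined on all inputs, by extending them arbitrarily.

\subsection{Reduction to traces}

A \emph{row} is a function $\pi:[n]\to\{0,\dots,h\}$. It stands for a hypothesis with loss $1+\delta\pi(i)\in[1,2]$ on the $i$th point. For an ordered list $\cL$ of rows and $V\subseteq[n]$, obtain $\tr(\cL,V)$ by restricting each row to $V$ and deleting every repeat of an earlier restriction.

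A surjection $[Q]\to[p]$ is \emph{rigid} if the first occurrences of $1,\dots,p$ come in this order. Compositions of rigid surjections are rigid. We use the dual Ramsey theorem of Graham and Rothschild \cite{GR71}. It says that for all $p\le p'$ and any finite number of colors there is a $Q$ with the following property: for every coloring of the rigid surjections $[Q]\to[p]$, there is a rigid $\rho:[Q]\to[p']$ such that $\sigma\circ\rho$ has the same color for all rigid $\sigma:[p']\to[p]$.

\begin{lemma}[Trace dependence]\label{lem:ramsey}
There is a $Q$ such that the following holds for every $(M,s)$-algorithm. Each nonempty list $\cL$ can be assigned a stream whose hypotheses realize exactly the rows of $\cL$, in such a way that on these streams the move at step $t$ is a fixed function of $t$, $q$, $V_t$ and $\tr(\cL,V_t)$.
\end{lemma}

\begin{proof}
Let $p'=(h+1)^n$ and $p\le p'$. Take a rigid $\tau:[Q]\to[p]$, a triple $(t,q,V)$, and functions $\chi_1,\dots,\chi_p:V\to\{0,\dots,h\}$. Record the algorithm's move on the points $z_i(f)=1+\delta\chi_{\tau(f)}(i)$, $i\in V$. Color $\tau$ by the table of all these moves. The number of colors does not depend on $Q$. Apply the dual Ramsey theorem once for each $p$ and compose the resulting maps. For large $Q$ we get one rigid $\rho:[Q]\to[p']$ such that, for every $p\le p'$, the color of $\sigma\circ\rho$ is the same for all rigid $\sigma:[p']\to[p]$.

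Given $\cL$, delete repeated rows and pad with copies of the first row to get $\pi_1,\dots,\pi_{p'}$. This changes no trace. Define $z_i(f)=1+\delta\pi_{\rho(f)}(i)$. If $\tr(\cL,V)=(\chi_1,\dots,\chi_p)$, then $\pi_x|_V=\chi_{\sigma(x)}$ for a rigid $\sigma$. So the move is the entry of the common color indexed by $(t,q,V,\chi_1,\dots,\chi_p)$.
\end{proof}

From now on we run the algorithm on lists of rows.

\subsection{The hard streams}

Take a complete $B$-ary tree of height $h$ whose leaves are consecutive time intervals of length $\lfloor n/B^h\rfloor$, starting at time $1$. Identify each node with the union of its leaves. The root contains at least $n/2$ indices. The first half $v^-$ of an internal node $v$ is a union of children. Let
\[
\cA_v=\{\emptyset\}\cup\{v^-\setminus R:\ R\subseteq v^-,\ |R|\le k\},\qquad\text{so that }|\cA_v|\le n^k .
\]

\begin{definition}[Plan]
A \emph{plan} for a node $v$ assigns a nonempty \emph{focus set} $F_u$ of rows to every node $u$ in the subtree of $v$, subject to two rules. If $u$ has height $j$, then $F_u$ has at most $N_j$ rows, with entries at most $h-j$. If $w$ is a child of $u$, then
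\[
F_w\subseteq\Pi_u\coloneqq\{\pi+\one_A:\ \pi\in F_u,\ A\in\cA_u\}.
\]
For internal $u$, the \emph{block} $\cB_u$ lists, in lexicographic order, all rows obtained from a row of $\Pi_u$ by changing at most $d$ entries inside $u$. The \emph{list of the plan} is the concatenation of its blocks in preorder. For a leaf this list is empty.
\end{definition}

By induction on the height,
\begin{equation}\label{eq:outside}
\text{every row in the list of a plan for $v$ agrees outside $v$ with a row of $F_v$.}
\end{equation}

\begin{lemma}[Small offline coresets]\label{lem:offline}
Take the list of any plan for the root, and add any two rows. The resulting stream has coreset complexity $\lceil D/\eta^2\rceil$.
\end{lemma}

\begin{proof}
Let $\Psi$ consist of the two added rows and of all $\pi$ and $\pi+\one_{u^-}$ with $u$ internal and $\pi\in F_u$. Then $|\Psi|\le2+2nN_h\le2^{3d}$. Every row of the list has the form $\psi+\xi$ with $\psi\in\Psi$ and $\norm\xi_2\le\sqrt k+h\sqrt d=2h\sqrt d$.

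Normalize the given weights to a probability vector $\mu$. Let $\hat\mu$ be the empirical distribution of $m$ independent samples from $\mu$. Then $\E\norm{\hat\mu-\mu}_2\le m^{-1/2}$. Hoeffding's maximal inequality gives
\[
\E\max_{\psi\in\Psi}|\inner{\hat\mu-\mu}\psi|\le h\sqrt{\ln(2|\Psi|)/(2m)}\le2h\sqrt{d/m}.
\]
So some sample has error at most $4\delta h\sqrt{d/m}=2^9\eps\sqrt{d/m}\le\sqrt{D/m}$ for every hypothesis. All losses are at least $1$, so this also bounds the relative error.
\end{proof}

A \emph{configuration} after time $t$ is a triple $\Gamma=(q,S,\cL)$. It consists of a state, a stored set, and a repetition-free list of rows restricted to $S\cup\{t+1,\dots,n\}$. It \emph{contains} a row if the restriction of that row occurs in $\cL$.

To \emph{execute} a plan for $v$ from a configuration at the start of $v$, append the list of the plan to $\cL$ and run the algorithm through $v$. The \emph{end configuration} consists of the resulting state, the resulting stored set $S'$, and the trace of the combined list on $S'$ together with all indices after $v$.

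For internal $v$, executing a plan is the same as appending $\cB_v$ and then executing the plans of the children in turn. Indeed, a view contains no index of a later child. By \eqref{eq:outside}, on that view all rows of later children are repeats of rows in $\Pi_v\subseteq\cB_v$.

\subsection{Rewriting the past}

\begin{lemma}[Rewriting]\label{lem:rewrite}
Let $v$ have height $j$, and let $\Gamma$ be a configuration at its start. Let $F$ be a nonempty set of at most $N_j$ rows, with entries at most $h-j$, all contained in $\Gamma$. Then there is a \emph{default plan} with $F_v=F$ whose end configuration $\Gamma'=(q',S',\cL')$ has the following property.

For every $\pi\in F$ there are a plan with $F_v=F$ and the same end configuration $\Gamma'$, and a function $\varphi:[n]\to\{0,\dots,j\}$ supported on $v$, such that in the execution of that plan:
\begin{enumerate}[label=(\alph*), topsep=2pt, itemsep=0pt]
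\item $\varphi$ vanishes on $S'$;
\item for every $t\in v$, the restriction of $\pi+\varphi$ to $V_t$ occurs in the trace on $V_t$;
\item $\displaystyle\frac1{|v|}\sum_{t\in v}\Big(\varphi(t)+\frac{|V_t\cap v|}{2k}\Big)\ge\frac j8$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ take $\varphi=0$. Let $j\ge1$, set $F_v=F$, and append $\cB_v$. Divide the children of $v$ into $B_2$ consecutive \emph{rounds} of $B_1$ children each.

\emph{Step 1: one round.} Fix the configuration at the start of a round, and a probability distribution $\nu$ on $\Pi_v$. Put $J=2^bN_{j-2}$. For every set $Y$ of $r$ children of the round, draw a sequence $Z^Y$ of $2^bJ$ rows from $\nu$, all draws being independent. Give each child $w$ the focus set
\[
F_w=\bigcup_{Y\not\ni w}Z^Y,\qquad\text{so that }|F_w|\le2^{B_1}2^{2b}N_{j-2}\le N_{j-1}.
\]
Execute the children in turn, each with a fixed default plan given by induction for its start configuration and focus set. Every outcome $(Z^Y)_Y$ thus leads to a configuration at the end of the round.

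Say that a configuration \emph{covers} a row if that row occurs in some $Z^Y$ in some outcome that leads to this configuration. We claim that
\begin{equation}\label{eq:cover}
\text{some attainable configuration covers a set of $\nu$-measure at least $1-2^{-b}$.}
\end{equation}
By \eqref{eq:assume}, at most $r$ children contain more than $d$ of the indices stored at the end of the round. Choose, by a fixed rule, a set $X$ of $r$ children that includes them. The \emph{message} of the outcome consists of $X$, the state and stored set at the end of the round, and the focus sets of all proper descendants of members of $X$. It can be encoded in
\[
B_1+s+n+n^2\Lambda N_{j-2}\le J
\]
bits, since there are at most $n$ nodes and a row takes at most $n\Lambda$ bits.

The message and $(Z^Y)_{Y\ne X}$ together determine the end configuration. To see this, consider the rows listed by a child $w$. If $w\in X$, then $F_w$ does not involve $Z^X$, and the rest of its plan is in the message. If $w\notin X$, then by \eqref{eq:outside} each of its rows differs from a row of $\Pi_v$ only inside $w$, where at most $d$ indices remain stored. On the stored and future indices, such a row is a repeat of a row of $\cB_v$, so it is deleted from the trace.

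Suppose that \eqref{eq:cover} fails. Fix a possible message, and hence $X$, and condition on $(Z^Y)_{Y\ne X}$. All outcomes that have this message now lead to one configuration, and in each of them every entry of $Z^X$ is covered by that configuration. So the message has probability at most
\[
(1-2^{-b})^{2^bJ}\le e^{-J}<2^{-J}.
\]
There are at most $2^J$ messages, which is a contradiction. This proves \eqref{eq:cover}.

\emph{Step 2: the default plan.} Treat the rounds in order. In each round choose a configuration as in \eqref{eq:cover}, and an outcome that leads to it. Say that the round \emph{misses} the rows of $\Pi_v$ that this configuration does not cover. We take $\nu$ proportional to $2^{bx}$, where $x$ is the number of earlier rounds that missed the row. By \eqref{eq:cover}, the sum of these weights at most doubles in each round. By \eqref{eq:par}, $\log|\Pi_v|\le2d+k\Lambda\le d\Lambda^3$. Hence \emph{every} row of $\Pi_v$ is missed in at most
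\begin{equation}\label{eq:miss}
\frac{d\Lambda^3+B_2}b\le2\Lambda^4=\frac{B_2}{2\Lambda}
\end{equation}
rounds. The chosen outcomes define the default plan and its end configuration $\Gamma'$.

\emph{Step 3: the plan for $\pi$.} Let $R=S'\cap v^-$. Put $A=v^-\setminus R$ if $|R|\le k$, and $A=\emptyset$ otherwise. Let $\pi'=\pi+\one_A\in\Pi_v$.

In every round that does not miss $\pi'$, switch to an outcome that leads to the same configuration and has $\pi'$ in some $Z^Y$. Call a child $w$ \emph{good} if now $\pi'\in F_w$. By \eqref{eq:miss}, the fraction of children that are not good is at most $1/(2\Lambda)+r/B_1=1/\Lambda$.

For every good child $w$, replace its default plan by the plan that induction provides for $\pi'$, with its function $\varphi_w$. These replacements preserve the configurations between children, so they can all be made together. The end configuration is still $\Gamma'$. Put $\varphi_w=0$ for the other children, and let
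\[
\varphi=\one_A+\sum_w\varphi_w .
\]

An index of $w$ that is stored at any time after $w$ was stored at the end of $w$. Hence $\varphi_w$ vanishes on it. Since also $A\cap S'=\emptyset$, we get (a).

For $t\in w$, the same observation shows that $\pi+\varphi=\pi'+\varphi_w$ on $V_t$. This restriction occurs in the trace: by induction if $w$ is good, and because $\pi'\in\cB_v$ otherwise. This gives (b).

For (c), the indices of $R$ are stored throughout the second half of $v$. So for $t\in w$ we have $|V_t\cap v|\ge|V_t\cap w|+|R|\,\one[t\notin v^-]$. The average in (c) is therefore at least
\[
\frac{|A|}{|v|}+\frac{|R|}{4k}+\Big(1-\frac1\Lambda\Big)\frac{j-1}8 .
\]
If $|R|\le k$, the first term is at least $1/4$, because $|v|\ge4k$. Otherwise the second term is at least $1/4$. As $j\le\Lambda$, the total is at least $\frac14+\frac{j-1}8-\frac18=\frac j8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
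Assume \eqref{eq:assume}. Apply Lemma~\ref{lem:rewrite} to the root, with $F=\{0\}$ and $\pi=0$. Start from the initial state, the empty stored set and the list $(0)$. We obtain a plan and a row $\varphi$.

Let $\cL^*$ consist of the zero row, then the list of this plan, and then $\varphi$. By Lemma~\ref{lem:offline}, its stream satisfies the promise. By (b) and induction on $t$, the last row is a repeat on every view within the root. So the algorithm makes the same moves there as in the execution of the plan. By (a), and because $\varphi$ vanishes after the root, $\varphi$ is zero on the final stored set. Hence the output, whatever its weights, assigns the same risk to the rows $0$ and $\varphi$.

The true risk of the zero row is $n$. By (c), the average of $\varphi$ over the root is at least $h/8-M/(2k)\ge h/16$. So the true risk of $\varphi$ is at least $n+\delta nh/32=(1+4\eps)n$. Since $(1-\eps)(1+4\eps)>1+\eps$, the output is not a $(1\pm\eps)$-coreset.
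\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns algorithms that are as general as merge-and-reduce and Alg.~\ref{alg:dt}: they must succeed whenever the stream has small coreset complexity. It does not exclude better algorithms for particular losses. The dimension $Q$ comes from a Ramsey theorem and is enormous. The theorem counts retained points and auxiliary bits, and does not cover sketches that store arbitrary vectors of dimension $Q$.
\end{remark}

\section{Bounds for Standard Models}\label{sec:models}

Theorem~\ref{thm:upper} needs only an existence bound for offline coresets. We record a standard one for the three models treated in \cite{AA25}.

\begin{definition}[Regularized setting]\label{def:erm}
Let $x$ and $w$ lie in a Hilbert space, with $\norm x\le R$ and $\norm w\le B$, and let $y\in\{\pm1\}$. Put $\ell(w;x,y)=\phi(y\inner wx)+\mu\norm w^2$ with $\mu>0$. Here $\phi(t)$ is $(1-t)^2$ for kernel ridge regression (KRR), $\ln(1+e^{-t})$ for logistic regression, and $\max(0,1-t)$ for SVM.
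\end{definition}

\begin{proposition}[KRR, logistic regression and SVM]\label{prop:erm}
Under Def.~\ref{def:erm}, let $G$ be the Lipschitz constant of $\phi$ on $[-BR,BR]$. Put $\ell_0=\min\{\phi(1/2),\mu/(4R^2)\}$ and $D=1+(4GBR/\ell_0)^2$. Then Alg.~\ref{alg:dt} keeps $O(D\eps^{-2}\log^2(2n/\eps))$ points, in any dimension.
\end{proposition}

\begin{proof}
Every loss is at least $\ell_0$: use the first term if $\norm w\le1/(2R)$, and the second otherwise. Sample $m$ points according to the normalized weights. The regularizer is preserved exactly. Symmetrization and the contraction inequality \cite[Thm.~4.12]{LT91} each cost a factor $2$, and bound the expected uniform error by $4GBR/\sqrt m$. So the coreset complexity is at most $\lceil D/\eta^2\rceil$, and Thm.~\ref{thm:upper} applies.
\end{proof}

Table~\ref{tab:bounds} lists further consequences. For counting problems we use the losses $1+\one_H$, where $H$ is a range or is empty. A $(1\pm\eps)$-coreset then gives every count to within $3\eps n$.

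\begin{table}[h!]
\centering
\caption{Retained points in deterministic mergeable summaries, up to constant factors, for $n\ge1/\eps$. In the third row $q$ is fixed and $\alpha=2q/(q+1)$. The last column uses exponential auxiliary memory.}
\label{tab:bounds}
\begin{tabular}{@{}lccc@{}}
\toprule
Problem & Offline $m(\eta)$ & Merge-and-reduce & Thm.~\ref{thm:upper}\\
\midrule
KRR, logistic regression, SVM & $D\eta^{-2}$ & $D\eps^{-2}\log^3n$ & $D\eps^{-2}\log^2n$\\
Spectral approximation in $\R^q$ \cite{BSS12} & $q\eta^{-2}$ & $q\eps^{-2}\log^3n$ & $q\eps^{-2}\log^2n$\\
Halfspace counting in $\R^q$ \cite{Mat95} & $\eta^{-\alpha}$ & $\eps^{-\alpha}\log^{\alpha+1}n$ & $\eps^{-\alpha}\log^{\alpha}n$\\
Quantiles & $\eta^{-1}$ & $\eps^{-1}\log^2n$ & $\eps^{-1}\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Discussion}

Merge-and-reduce goes back to Bentley and Saxe \cite{BS80}. It was applied to streaming coresets in \cite{HM04} and to deterministic range counting in \cite{BCEG07}. The closest general upper bounds are those of Karnin and Liberty \cite{KL19}, with overhead $\log^2n$ for $\alpha=1$ and $\log^3n$ for $\alpha=2$. The closest lower bound is that of Cormode and Vesel\'y \cite{CV20}, which gives an overhead of one logarithm for comparison-based algorithms. When failure is allowed, randomization reduces the overhead greatly \cite{KL19,WWXZ26}. The final step of Alg.~\ref{alg:dt}, which discards points of negligible collective loss, follows the trimming principle of \cite{AA25}.

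Several ingredients of the proofs are borrowed. The pigeonhole step in Lemma~\ref{lem:flow} is the partial coloring method \cite{Beck81,Spe85}, and the multiscale cover is in the style of Carl's inequality \cite{Carl81}. Volume arguments for sparsification also appear in \cite{RR26}. The triangular map is the Knothe--Rosenblatt transform \cite{Kno57,Ros52}, and the signs are chosen by the method of conditional expectations. Using Ramsey theory to make an algorithm canonical follows Yao \cite{Yao81}. The counting behind \eqref{eq:cover} adapts the subset-avoidance argument of \cite{CGS22,Sto23} to algorithms that can retain arbitrarily long items. The reweighting behind \eqref{eq:miss} is boosting \cite{FS97}.

\section{Conclusion and Open Problems}

Keeping a record of what remains valid for the original data saves a factor $\log n$ in retained points, deterministically and for every nonnegative loss. In general that record must be exponentially large. Without it, merge-and-reduce is optimal up to a factor $(\log\log n)^3$. Three questions remain.

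\paragraph{Problem 1: A single hard loss.} Does Thm.~\ref{thm:lower} hold for one fixed loss, all of whose datasets have small coresets, such as halfspace counting?

\paragraph{Problem 2: The exact threshold.} Our results place the transition between $2^{\Omega(m(\eps))}$ and $2^{O(m(\eps/\log n))}$ auxiliary bits. What is the tradeoff in between, and are the factors of $\log\log n$ necessary?

\paragraph{Problem 3: Succinct tables.} For which losses can the maps of Lemma~\ref{lem:flow} be chosen linear in $g$? The tables of Alg.~\ref{alg:dt} would then need only $O(M^2)$ numbers.

\end{document}
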